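# The Price of the Bayesian Constraint in Misspecified Universal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online prediction under log-loss and misspecification, when the learner must be a Bayesian mixture over the hypothesis class $\Theta$. For smooth parametric models, Vituri and Feder found that this constraint costs only an additive constant. We determine how much it can cost in general. Let $\Theta$ be a compact class of strictly positive memoryless distributions on $m+2$ letters, of Minkowski dimension $0<d\le m$. Its unconstrained minimax regret is $(d/2+o(1))\log n$. We find the largest possible coefficient of $\log n$ in its constrained regret. For integer $d$, this coefficient is $\sum_{l=1}^m2^{-\lceil l/d\rceil}$. It is attained, under i.i.d. data, by a continuously differentiable family with positive definite Fisher information. For one-parameter families with an $\alpha$-Hölder derivative, the largest coefficient is $\big(1-(\frac{1-\alpha}{2})^m\big)/(1+\alpha)$. On four or more letters this exceeds $1/2$ for every $\alpha<1$.

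## I. Introduction

Bayesian mixtures are the standard solution to universal prediction under log-loss. When the source belongs to the hypothesis class $\Theta$, a mixture over $\Theta$ is exactly minimax, and its regret is the capacity $C_n(\Theta)$ [2]. For individual sequences, the minimax regret $\Gamma_n(\Theta)$ is attained by normalized maximum likelihood [3]. The misspecified setting lies between these two [4]. There the source belongs to a larger class $\Phi$, and the optimal learner is a mixture over $\Phi$.

Vituri and Feder [1] introduced the *constrained misspecified setting*, in which the prior must remain on $\Theta$. For $d$-parameter models that admit a Laplace approximation, they obtain a constrained regret of $\frac d2\log n$ plus a constant ([1], Theorem 13). This supports their view that the complexity of learning is governed by $\Theta$ rather than by $\Phi$.

Earlier work shows that the constraint is not free. Takeuchi and Barron [5] enlarge a curved family in order to reach the minimax constant term. Ryabko [6] constructed a class of general processes for which every mixture has linear regret, although sublinear regret is possible. For strictly positive memoryless classes on a finite alphabet, we know of no earlier result in which the constraint changes the leading term. The available upper bounds are $d\log n$, from discretizing a $d$-dimensional class at resolution $1/n$, and a bound depending only on the alphabet size, from polytope approximation [7], [8].

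Our main contribution is the exact worst-case leading term, for every dimension and alphabet size. Whenever the class has codimension greater than one in the simplex, the coefficient lies strictly between $d/2$ and $d$. For one-parameter $C^1$ models on $3,4,5,6,\dots$ letters it equals
$$\tfrac12,\ \tfrac34,\ \tfrac78,\ \tfrac{15}{16},\ \dots$$
Thus the size of $\Phi$ can enter the leading term of the constrained regret, although it does not enter that of the unconstrained regret.

A second contribution concerns the regularity assumption of [1]. A Lipschitz derivative suffices for a bounded penalty. A Hölder derivative of any exponent below one does not, and for one-parameter models we find the exact worst case.

The upper bounds use several ideas from convex geometry. The selection of hypotheses follows economic cap coverings [9]. The pairing of a cap with its polar body appears in the work of Arya, da Fonseca and Mount [10]. The packing of "point plus normal" goes back to Minty [11] and to [7], [8]. Schneider and Wieacker [12] related polytope approximation to the dimension of certain sets of extreme points. The step we add is to apply the packing argument at all scales to a single selected set and to optimize over the scales.

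Section II defines the problem. Sections III and IV present the results for general classes and for parametric models, and Section V summarizes them. All proofs are in the Appendix.

## II. Formal Problem Definition

### A. Regret Definitions

The alphabet $\mathcal Y$ has $m+2$ letters, $m\ge1$, and $\Delta$ denotes its probability simplex. For $\theta\in\Delta$, let $P_\theta(y^n)=\prod_t\theta(y_t)$. We denote by $\Phi$ the set of all i.i.d. sources and by $\mathcal P$ the set of all distributions on $\mathcal Y^n$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

For a prior $\pi$ on $\Theta$, let $Q_\pi=\int P_\theta\,d\pi(\theta)$. The constrained misspecified minimax regret is
$$R_n^*(\Theta,\Phi)=\inf_\pi\ \sup_{P\in\Phi}\ \max_{\theta\in\Theta}\ \mathbb E_P\left\{\log\frac{P_\theta(Y^n)}{Q_\pi(Y^n)}\right\}.$$
The prior may depend on $n$. Allowing any distribution in place of $Q_\pi$ gives the unconstrained regret $F_n(\Theta,\Phi)$. By definition,
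$$C_n(\Theta)=F_n(\Theta,\Theta)\le F_n(\Theta,\Phi)\le F_n(\Theta,\mathcal P)=\Gamma_n(\Theta),$$
and $R_n^*(\Theta,\Phi)\le R_n^*(\Theta,\mathcal P)$. We prove lower bounds for $\Phi$ and upper bounds for $\mathcal P$, so both apply to every source class in between.

### B. Hypothesis Classes

Throughout, a *class* is a nonempty compact set $\Theta\subset\Delta$ of strictly positive distributions. It does not depend on $n$. Let $M(r)$ be the least number of balls of radius $r$ that cover $\Theta$. The upper Minkowski dimension is $\limsup_{r\to0}\log M(r)/\log(1/r)$. When the limit exists, it is called the Minkowski dimension.

The following baseline is a form of the familiar relation between redundancy and metric entropy; see, e.g., [13].

**Proposition 1.** *For every class, $C_n(\Theta)$, $F_n(\Theta,\Phi)$ and $\Gamma_n(\Theta)$ all equal $\log M(n^{-1/2})+O(1)$.*

*Proof:* See Appendix C.

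## III. Constrained Regret of General Classes

Put $\psi(t,u)=\min\{u,(t-u)_+\}$ and define
$$\gamma(d,m)=\max_{u\in[0,1/2]^m}\ \min_{t\in[0,1]}\Big\{d(1-t)+\sum_{l=1}^m\psi(t,u_l)\Big\}.\tag{1}$$
Our first main result identifies this quantity as the worst-case coefficient.

**Theorem 1.** *Let $0<d\le m$.*

*(a) Every class of upper Minkowski dimension at most $d$ satisfies*
$$R_n^*(\Theta,\mathcal P)\le(\gamma(d,m)+o(1))\log n.$$

*(b) There is a class of Minkowski dimension $d$ for which*
$$R_n^*(\Theta,\Phi)=(\gamma(d,m)+o(1))\log n,\qquad \Gamma_n(\Theta)=(d/2+o(1))\log n.$$

*For $d>m$, statement (a) holds with $d/2$ in place of $\gamma(d,m)$.*

*Proof:* See Appendices B and C.

**Proposition 2.** *If $0<d<m$, then $d/2<\gamma(d,m)<d$. Moreover,*
$$\gamma(d,m)=\begin{cases}\displaystyle\sum_{l=1}^m2^{-\lceil l/d\rceil},&d\in\{1,\dots,m\},\\[3mm] d\Big(1-\big(\tfrac{d}{d+1}\big)^m\Big),&0<d\le1.\end{cases}$$

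*Proof:* See Appendix D.

Formula (1) can be read as follows. The unconstrained regrets see $\Theta$ only at resolution $n^{-1/2}$. A source outside $\Theta$, however, can separate the cumulative losses of two hypotheses that are only about $1/n$ apart. In one direction, we can place $n^u$ hypotheses at spacing $n^{-(1-u)}$ so that each is preferred by some source. Each of them then needs its own prior mass. A ball of radius $n^{-(1-t)}$ contains about $n^{\psi(t,u)}$ of them, and the dimension allows about $n^{d(1-t)}$ such balls. There are $m$ usable directions, and (1) is the best way to spread them over the scales.

The next result bounds the constrained regret by capacities at the same sample size. Recall that $C_n(\Phi)=\frac{m+1}2\log n+O(1)$ [14].

**Theorem 2.** *(a) Every class satisfies*
$$R_n^*(\Theta,\mathcal P)\le\tfrac12\big(C_n(\Theta)+C_n(\Phi)\big)+O(1).$$

*(b) There are a class and an infinite sequence of sample sizes along which*
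$$\Gamma_n(\Theta)=o(\log n),\qquad R_n^*(\Theta,\Phi)\ge(m/4-o(1))\log n.$$

*Proof:* See Appendices B and C.

The constraint therefore costs at most half the gap between the two capacities, up to a constant. By (b), no smaller fraction works for all alphabets.

Part (b) also shows that $R_n^*/C_n$ can be unbounded on three letters. An infinite-dimensional Gaussian example is proposed for this purpose at the end of Section IV of [1], but its derivation uses an upper bound as an equality. In that example $P_\theta/Q_\pi$ depends only on one well-specified coordinate, so $R_n^*=C_n(\Theta)$.

## IV. Constrained Regret in Parametric Models

For $0\le\alpha\le1$, a *$d$-parameter $C^{1,\alpha}$ family* is a class that is the image of $[0,1]^d$ under a $C^1$ map with an $\alpha$-Hölder derivative. The case $\alpha=0$ means $C^1$. The family is *regular* if the map and its derivative are injective. A regular family is identifiable, and its Fisher information is continuous and positive definite. By Proposition 1, its three unconstrained regrets equal $\frac d2\log n+O(1)$.

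**Theorem 3.** *Let $d\in\{1,\dots,m\}$ and $0\le\alpha<1$. Put $\beta=(1-\alpha)/2$ and*
$$\gamma_\alpha(d,m)=\frac12\sum_{l=1}^m\beta^{\lceil l/d\rceil-1}.$$

*(a) There is a regular $d$-parameter $C^{1,\alpha}$ family with*
$$R_n^*(\Theta,\Phi)\ge(\gamma_\alpha(d,m)-o(1))\log n.$$

*(b) If $\alpha=0$ or $d=1$, every $d$-parameter $C^{1,\alpha}$ family satisfies*
$$R_n^*(\Theta,\mathcal P)\le(\gamma_\alpha(d,m)+o(1))\log n.$$

*(c) Every $d$-parameter $C^{1,\alpha}$ family satisfies $R_n^*(\Theta,\mathcal P)\le\frac d{1+\alpha}\log n+O(1)$. This also holds for $\alpha=1$.*

*Proof:* See Appendices B and C.

By (c), the bounded penalty of [1] extends to all regular $C^{1,1}$ families. By (a), it fails for every $\alpha<1$ once $d<m$. The coefficients in (a) and (c) meet as $m\to\infty$. Table I lists some exact values.

**Table I.** Largest coefficient of $\log n$ in the constrained regret.

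| Family | 3 letters | 4 | 5 | 6 | Limit | Unconstrained |
|---|---|---|---|---|---|---|
| $d=1$, $C^{1,1}$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $d=1$, $C^{1,1/2}$ | 1/2 | 5/8 | 21/32 | 85/128 | 2/3 | 1/2 |
| $d=1$, $C^1$ | 1/2 | 3/4 | 7/8 | 15/16 | 1 | 1/2 |
| $d=2$, $C^1$ | 1 | 1 | 5/4 | 3/2 | 2 | 1 |

*Four-Letter Example:* In suitable local coordinates, a hypothesis is a point $(x,c)\in\mathbb R^2\times\mathbb R$. Its mean log-likelihood under a source $v\in\mathbb R^2$ is $\langle v,x\rangle-c$, up to a term common to all hypotheses. Ignoring constant factors, consider the curve
$$x_1=z,\qquad x_2=n^{-1/2}\sin(\sqrt n\,z),\qquad c=\tfrac12x_1^2+\tfrac12\sqrt n\,x_2^2.$$
It has bounded speed and makes about $n^{1/2}$ oscillations. Each oscillation carries about $n^{1/4}$ hypotheses that need separate prior mass. This gives regret $\frac34\log n$. The family in Theorem 3 joins small pieces of this kind into one fixed curve that works for all large $n$.

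## V. Summary

For compact classes of strictly positive memoryless distributions, restricting the prior to the hypothesis class can change the leading term of the online regret. We found the worst-case coefficient for every Minkowski dimension and alphabet size. For integer dimension it is attained by a regular $C^1$ family. We also found its exact dependence on the Hölder exponent for one-parameter families. For $d\ge2$ and $0<\alpha<1$, we give upper and lower bounds, and the exact coefficient on a fixed alphabet remains open.

## Appendix

Below, $C$ denotes a constant that may depend on $m$, on the class and on fixed parameters, but not on $n$ or on any scale. We write
$$\ell_\theta(\phi)=\langle\phi,\log\theta\rangle,\qquad h(\phi)=\max_{\theta\in\Theta}\ell_\theta(\phi),$$
also for signed vectors $\phi$. We say that $\theta$ *serves $\phi$ within $\epsilon$* if $h(\phi)-\ell_\theta(\phi)\le\epsilon$, and that it is *optimal* at $\phi$ if this difference is zero.

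If $\hat\phi$ is the type of $y^n$, then $\log P_\theta(y^n)=n\ell_\theta(\hat\phi)$. Hence, if every $\phi\in\Delta$ is served within $C/n$ by one of $N$ hypotheses, the uniform prior on them gives
$$R_n^*(\Theta,\mathcal P)\le\log N+C.\tag{2}$$

### A. Two Geometric Lemmas

Let $K\subset\mathbb R^k$ be a convex body and $h$ a continuous convex function on $K$. Consider a family of affine functions $\ell_\theta\le h$ with bounded gradients $x_\theta$, each equal to $h$ at some point of $K$. For $\epsilon>0$, the *section*
$$S_\theta=\{v\in K:h(v)-\ell_\theta(v)\le\epsilon\}$$
is a convex body. By John's theorem [15], there are a point $v_\theta$ and a centered ellipsoid $E_\theta$ with
$$v_\theta+E_\theta\subset S_\theta\subset v_\theta+kE_\theta.$$

Call a sequence $\theta_1,\theta_2,\dots$ *separated* if, whenever $j<i$, we have $h-\ell_j>10(k+1)\epsilon$ somewhere on $S_i$. For $b\in(0,\infty)^k$ and $\zeta>0$, put
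$$V(b,\zeta)=\prod_{l=1}^k\max\{b_l,\min(1,\zeta/b_l)\}.$$
Changing the arguments by bounded factors changes $V$ by a bounded factor. We write $Z^\circ$ for the polar of $Z$.

**Lemma 1.** *Let $I$ be a set of indices of a separated sequence, $Z$ a centered ellipsoid, and $\tau>0$. Suppose that the sections $S_i$, $i\in I$, lie in one translate of $Z$, and that the gradients $x_i$, $i\in I$, lie in one translate of $\tau Z^\circ$. Let $b^{(i)}$ be the vector of semi-axes of $E_i$ in the norm with unit ball $Z$. Then*
$$\sum_{i\in I}V(b^{(i)},\epsilon/\tau)\le C_k,$$
*where $C_k$ depends only on $k$.*

*Proof:* After a linear change of variables, $Z$ is the Euclidean unit ball $B$. Let $\|\cdot\|_i$ be the norm with unit ball $E_i$. Fix $j<i$, $v\in v_i+\frac12E_i$ and $v'\in v_j+\frac12E_j$.

We first show that $(h-\ell_j)(v)>4\epsilon$. Suppose not. The affine function $g=\ell_i-\ell_j$ then satisfies $g(v)\le4\epsilon$, and $g\ge-\epsilon$ on $S_i$. For $z\in S_i$, the point $z'=v-(z-v)/(2k+1)$ lies in $v_i+E_i$. Therefore
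$$g(z)=(2k+2)g(v)-(2k+1)g(z')\le(10k+9)\epsilon.$$
It follows that $h-\ell_j\le10(k+1)\epsilon$ on $S_i$, a contradiction. Thus
$$\Sigma:=(h-\ell_j)(v)+(h-\ell_i)(v')>4\epsilon,$$
and
$$\langle x_i-x_j,v-v'\rangle=g(v)-g(v')\ge\Sigma-2\epsilon>\Sigma/2.\tag{3}$$

Let $\bar v$ be a point where $\ell_j=h$. By convexity, $\bar v+(\epsilon/\Sigma)(v-\bar v)\in S_j$. Since $S_j$ has $\|\cdot\|_j$-diameter at most $2k$ and contains $\bar v$ and $v'$,
$$\|v-v'\|_j\le2k\Sigma/\epsilon+2k\le4k\Sigma/\epsilon.$$
The same bound holds for $\|v-v'\|_i$. With $\kappa=1/(16k)$, inequality (3) now gives
$$\langle x-x',v-v'\rangle>0\quad\text{for all }x\in x_i+\kappa\epsilon E_i^\circ,\ \ x'\in x_j+\kappa\epsilon E_j^\circ.$$
In particular, $x/\tau+v\ne x'/\tau+v'$. Hence the convex sets
$$T_i=\tau^{-1}\big(x_i+\kappa(\epsilon E_i^\circ\cap\tau B)\big)+v_i+\tfrac12E_i,\qquad i\in I,$$
are disjoint. They all lie in one ball of radius $3$.

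In the direction of the $l$th axis of $E_i$, the set $T_i$ extends from its center, on both sides, by at least $\kappa$ times the $l$th factor of $V(b^{(i)},\epsilon/\tau)$. Its volume is therefore at least $(2\kappa)^kV(b^{(i)},\epsilon/\tau)/k!$. Comparing volumes proves the lemma. ∎

Since $V(b,\zeta)\ge\min(1,\sqrt\zeta)^k$, separated sequences have bounded length. We can therefore choose one that cannot be extended. By maximality, every section $S_\theta$ of the family is served within $10(k+1)\epsilon$ by a member of this sequence.

The simplex has dimension $m+1$, and the next step removes one dimension. Put $\epsilon=1/n$. For each dyadic $\rho\in(\sqrt\epsilon,1]$, cover $\Theta$ by *pieces* $T\subset\Theta$ of diameter $O(\rho)$, and choose $\theta_T\in T$.

Fix a large constant $C_1$. For each letter $a$ and each multiple $p$ of $\rho/4$ with $|p-\theta_T(a)|\le C_1\rho$, consider the $m$-dimensional affine space
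$$\Big\{\phi:\sum_y\phi(y)=1,\ \phi(a)=p\Big\}.$$
In this space, take the ball of radius $C_1\rho$ around the orthogonal projection of $\theta_T$. We call it a *wall* of $T$. Each piece has $O(1)$ walls.

Identify a wall with the unit ball of $\mathbb R^m$ by writing $\phi=\phi_0+C_1\rho Uv$, where $U$ is a linear isometry. In these coordinates,
$$x_\theta=C_1\rho\,U^\top\log\theta.\tag{4}$$
The *family of the wall* consists of those $\theta\in T$ that are optimal somewhere on it.

**Lemma 2.** *Suppose a set of hypotheses contains a $\sqrt\epsilon$-net of $\Theta$. Suppose also that on every wall it serves, within $O(\epsilon)$, each point at which a member of the wall's family is optimal. Then it serves all of $\Delta$ within $O(\epsilon)$.*

*Proof:* Let $\theta$ be optimal at $\phi\in\Delta$. If $\|\phi-\theta\|_\infty\le\sqrt\epsilon$, a nearby net point $\theta'$ satisfies $h(\phi)-\ell_{\theta'}(\phi)\le D(\phi\|\theta')\le C\epsilon$.

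Otherwise, choose $\rho$ with $\rho/2<\|\phi-\theta\|_\infty\le\rho$, and put $\phi_\omega=\theta+\omega(\phi-\theta)$. As $\omega$ runs over $[1/2,1]$, some coordinate moves by more than $\rho/4$. Hence some $\phi_\omega$ lies on a wall of a piece containing $\theta$. For every $\theta'\in\Theta$,
$$\ell_\theta(\phi_\omega)-\ell_{\theta'}(\phi_\omega)=(1-\omega)D(\theta\|\theta')+\omega\big(h(\phi)-\ell_{\theta'}(\phi)\big).$$
Thus $\theta$ is optimal at $\phi_\omega$, and any $\theta'$ that serves $\phi_\omega$ within $C\epsilon$ serves $\phi$ within $2C\epsilon$. ∎

### B. Upper Bound Proofs

**Proof of Theorem 1(a).** Let $d>0$ be arbitrary, let $\gamma$ be given by (1), and fix $\eta>0$. Use the intersections of $\Theta$ with dyadic cubes of side $\rho$ as pieces. On every wall, select a maximal separated sequence from its family. By (2) and Lemma 2, it suffices to count the selected hypotheses.

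Fix $\rho$ and put $\delta=\epsilon/\rho^2<1$. For dyadic $r\in[\delta,1]$, split the pieces into cubes of side $\rho r$. By (4), Lemma 1 applies to each wall and each such cube, with $Z=B$ and $\tau=C\rho^2r$. We sum over all selections at level $\rho$. Since $\rho r\ge1/n$,
$$\sum_iV(b^{(i)},\delta/r)\le CM(\rho r)\le Cn^\eta(\rho r)^{-d}.\tag{5}$$

For one selection with semi-axes $b$, define $u_l\in[0,1/2]$ by $\delta^{u_l}=\max(b_l,\sqrt\delta)$. For $r\le1$, raising a smaller $b_l$ to $\sqrt\delta$ does not increase $V(b,\delta/r)$. With $r=\delta^{1-t}$, this gives
$$r^dV(b,\delta/r)\ge\delta^{\,d(1-t)+\sum_l\psi(t,u_l)}.$$
By (1), every selection has a dyadic $r\in[\delta,1]$ for which the left side is at least $\delta^\gamma/C$.

There are $O(\log n)$ values of $r$. By (5), the number of selections at level $\rho$ is therefore at most $Cn^\eta\rho^{-d}\delta^{-\gamma}\log n$. Moreover,
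$$\rho^{-d}\delta^{-\gamma}=(\rho^{-2})^{d/2}(n\rho^2)^\gamma\le n^{\max(d/2,\gamma)}.\tag{6}$$
There are $O(\log n)$ levels, and the net has at most $Cn^{d/2+\eta}$ points. As $\eta$ is arbitrary, the coefficient is at most $\max(d/2,\gamma)$. For $d\le m$ this maximum is $\gamma$, by Proposition 2. For $d>m$ it is $d/2$, because $t=1$ in (1) gives $\gamma\le m/2$. ∎

**Proof of Theorem 2(a).** Take $K=\Delta$, $k=m+1$ and $\epsilon=1/n$. Select a maximal separated sequence, of length $N$, from the hypotheses that are optimal somewhere on $\Delta$. It serves all of $\Delta$ within $C\epsilon$.

Apply Lemma 1 with $Z=B$, first to the whole sequence and then to its part in each ball of a $\sqrt\epsilon$-cover of $\Theta$. This gives
$$\sum_iV(b^{(i)},\epsilon)\le C,\qquad\sum_iV(b^{(i)},\sqrt\epsilon)\le CM(\sqrt\epsilon).$$
Considering separately $b_l\ge\sqrt\epsilon$ and $b_l<\sqrt\epsilon$ shows that $V(b,\epsilon)V(b,\sqrt\epsilon)\ge\epsilon^{k/2}$. By the Cauchy–Schwarz inequality, $N^2\le Cn^{k/2}M(n^{-1/2})$. The claim follows from (2) and Proposition 1. ∎

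**Proof of Theorem 3(b).** For $\alpha=0$, use Theorem 1(a) and Proposition 2. Now let $d=1$ and $\alpha>0$, and put
$$\gamma=\gamma_\alpha(1,m)=\frac{1-\beta^m}{1+\alpha}.$$
Index the hypotheses by $z\in[0,1]$, and use dyadic parameter intervals of length $\rho$ as pieces. Fix a wall, and put $\delta=\epsilon/\rho^2$ and $r_0=\delta^{1/(1+\alpha)}$. We show that $C\delta^{-\gamma}\log n$ hypotheses suffice for this wall. There are $O(1/\rho)$ walls at level $\rho$, and $\gamma\ge1/2$, so Lemma 2, (6) and (2) then complete the proof.

*Step 1: the sections lie in slabs.* We have $\partial_z\ell_z(\phi)=\langle\phi-\theta(z),(\log\theta)'(z)\rangle$. On the wall, $|\phi-\theta(z)|\le C\rho$ for all $z$ within $\rho$ of the piece. For such $z,z'$ and $r\le1$,
$$|z-z'|\le\rho r\quad\Longrightarrow\quad|\partial_z\ell_z(\phi)-\partial_z\ell_{z'}(\phi)|\le C\rho r^\alpha.\tag{7}$$
At an interior optimum the derivative vanishes. If this optimum is within $\rho r_0$ of $0$ or $1$, then by (7) that endpoint serves the same $\phi$ within $C\rho^2r_0^{1+\alpha}=C\epsilon$. We therefore include both endpoints, remove all parameters within $\rho r_0$ of them from the family, and select a maximal separated sequence from the rest.

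Let $z$ be selected and let $\phi$ lie in its section. Comparing $z$ with $z\pm\rho r_0$ and using (7) gives $|\partial_z\ell_z(\phi)|\le C\rho r_0^\alpha$. Put $\xi(z)=\rho^{-1}\partial_zx_z$. For $r\in[r_0,1]$ and selected $z,z'$ with $|z-z'|\le\rho r$, it follows from (7) that
$$|\langle v-v',\xi(z)\rangle|\le Cr^\alpha\qquad(v\in S_z,\ v'\in S_{z'}).$$
By (4), we also have
$$|\xi(z)-\xi(z')|\le Cr^\alpha,\qquad x_{z'}-x_z=\rho(z'-z)\xi(z)+O(\rho^2r^{1+\alpha}).$$

*Step 2: packing.* For a large constant $C_2$, define
$$\|v\|_{z,r}^2=C_2^{-2}\big(|v|^2+r^{-2\alpha}\langle v,\xi(z)\rangle^2\big).$$
Consider the selected parameters in an interval of length $\rho r$. By Step 1, their norms agree up to constant factors. In any one of these norms, their sections lie in one unit ball, and their gradients differ by at most $C\rho^2r^{1+\alpha}$ in the dual norm.

Let $b^{(z)}(r)\in(0,1]^m$ be the ordered semi-axes of $E_z$ in $\|\cdot\|_{z,r}$. By the Courant–Fischer theorem, comparable norms give comparable semi-axes. Applying Lemma 1 to each of the $1/r$ intervals, we obtain, for dyadic $r\in[r_0,1]$,
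$$\sum_zr\,V\big(b^{(z)}(r),\delta/r^{1+\alpha}\big)\le C.\tag{8}$$
It remains to show that each summand is at least $\delta^\gamma$ for some $r\in[r_0,1]$. Rounding this $r$ up to a dyadic value costs a constant factor, and summing (8) over $r$ then gives the required count.

*Step 3: choice of scale.* Fix $z$. For $0\le s\le1/(1+\alpha)$, write
$$r=\delta^s,\qquad b^{(z)}_l(r)=\delta^{u_l(s)},\qquad t(s)=1-(1+\alpha)s.$$
The summand in (8) equals $\delta$ raised to the power $s+\sum_l\psi(t(s),u_l(s))$. Let $\mu$ be the minimum of this exponent. We must show that $\mu\le\gamma$.

The norm increases with $s$, so each $u_l$ is continuous, nonnegative and nonincreasing. The product of the semi-axes is proportional to $(1+r^{-2\alpha}|\xi(z)|^2)^{1/2}$. Hence $\sum_lu_l$ decreases at rate at most $\alpha$, and each $u_l-t$ is increasing.

Let $\sigma_l$ be the first $s$ with $u_l(s)\ge t(s)$. It exists because $t$ vanishes at the right endpoint. The $l$th term of the exponent is zero for $s\ge\sigma_l$, and $u_l(\sigma_l)=t(\sigma_l)$ if $\sigma_l>0$. Relabel so that $0=\sigma_0\le\sigma_1\le\dots\le\sigma_m$, and put $t_j=t(\sigma_j)$. Evaluating the exponent at $\sigma_j$ gives
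$$\mu\le\sigma_j+\sum_{l:\,\sigma_l>\sigma_j}u_l(\sigma_j)\le\sigma_j+\alpha(\sigma_m-\sigma_j)+\sum_{l>j}t_l.$$
For $j=m$ this says that $t_m\le t(\mu)$. For $j<m$, substituting $\sigma_j=(1-t_j)/(1+\alpha)$ and using $t_m\le t(\mu)$ yields
$$\beta t_j\le t(\mu)+(1-\beta)\sum_{j<l<m}t_l.$$
Downward induction gives $t_j\le\beta^{j-m}t(\mu)$. Since $t_0=1$, we get $t(\mu)\ge\beta^m$, which is $\mu\le\gamma$. ∎

**Proof of Theorem 3(c).** Use the parameter grid $\{0,1/N,\dots,1\}^d$ with $N=\lceil n^{1/(1+\alpha)}\rceil$. Rounding an optimal parameter to the grid leaves its boundary coordinates unchanged. The partial derivatives in its other coordinates vanish. The loss from rounding is therefore $O(N^{-1-\alpha})=O(1/n)$, and (2) applies. ∎

### C. Lower Bound Proofs

**Lemma 3.** *Let $\phi_i\in\Delta$ and $\theta_i\in\Theta$ for $1\le i\le N$, and put $G_i(\theta)=\ell_{\theta_i}(\phi_i)-\ell_\theta(\phi_i)$. Suppose that $G_i(\theta)\ge\kappa|\log\theta-\log\theta_i|^2$ for some $\kappa>0$, all $i$ and all $\theta\in\Theta$. Then for every prior $\pi$ on $\Theta$ there is an $i$ with*
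$$\mathbb E_{P_{\phi_i}}\left\{\log\frac{P_{\theta_i}(Y^n)}{Q_\pi(Y^n)}\right\}\ge\log N-\log\sup_{\theta\in\Theta}\sum_{j=1}^Ne^{-nG_j(\theta)/2}-\frac1{2\kappa}.$$

*Proof:* For a sample of type $\hat\phi$,
$$\frac1n\log\frac{P_\theta(Y^n)}{P_{\theta_i}(Y^n)}=-G_i(\theta)+\langle\hat\phi-\phi_i,\log\theta-\log\theta_i\rangle\le-\frac{G_i(\theta)}2+\frac{|\hat\phi-\phi_i|^2}{2\kappa}.$$
Under $P_{\phi_i}$ we have $n\mathbb E|\hat\phi-\phi_i|^2\le1$. The expectation in the lemma is thus at least $-\log\int e^{-nG_i/2}d\pi-1/(2\kappa)$. Choose the $i$ with the smallest integral. ∎

**Proof of Proposition 1.** Let $\phi_i=\theta_i$ run over a maximal $n^{-1/2}$-separated subset of $\Theta$. Pinsker's inequality gives $G_i(\theta)\ge\frac12|\theta-\theta_i|^2$, so Lemma 3 applies and the sum in it is bounded. The redundancy-capacity theorem [2] states that $C_n(\Theta)$ is attained by a mixture over $\Theta$. Hence $C_n(\Theta)\ge\log M(n^{-1/2})-C$.

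Conversely, if $\theta,\theta_0\in\Theta$ and $|\theta-\theta_0|\le2n^{-1/2}$, then
$$P_\theta(y^n)\le P_{\theta_0}(y^n)\exp\big(C\sqrt n\,|\hat\phi-\theta_0|\big).$$
By Hoeffding's inequality, the right side has a bounded sum over $y^n$. Shtarkov's formula [3] gives $e^{\Gamma_n(\Theta)}=\sum_{y^n}\max_\theta P_\theta(y^n)\le CM(n^{-1/2})$. ∎

*Coordinates.* Choose a strictly positive $\phi_0\in\Delta$ and an injective linear map $U$ from $\mathbb R^m$ into the vectors with zero sum. Put $\phi_v=\phi_0+Uv$. Choose a strictly positive $\theta_0\in\Delta$ outside this affine space, and define
$$x=U^\top\log(\theta/\theta_0),\qquad c=-\langle\phi_0,\log(\theta/\theta_0)\rangle.$$
At $\theta_0$, the tangent vectors of $\log\theta$ are those orthogonal to $\theta_0$. The vectors $\theta_0$, $\phi_0$ and the range of $U$ span $\mathbb R^{m+2}$. Hence $(x,c)$ is a smooth chart of $\Delta$ near $\theta_0$, and
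$$\ell_\theta(\phi_v)-\ell_{\theta_0}(\phi_v)=\langle v,x\rangle-c.$$
All constructions take place in a small neighborhood of the origin, where the chart is bi-Lipschitz and $\phi_v\in\Delta$.

Fix $u\in[0,1/2]^m$ and a large $j_0$. For $j\ge j_0$, put
$$\epsilon_j=2^{-j^2},\qquad a_j=(2^{-j},0,\dots,0),\qquad\rho_j=2^{-j}/20,\qquad L_j=\operatorname{diag}\big(\epsilon_j^{1-2u_l}\big),$$
$$f_j(x)=\tfrac12|x|^2+\tfrac12(x-a_j)^\top(L_j^{-1}-I)(x-a_j).$$
The balls $|x-a_j|\le5\rho_j$ are disjoint, and $f_j(x)\ge\frac12|x|^2$.

**Lemma 4.** *Fix $j\ge j_0$. Suppose every $(x,c)\in\Theta$ satisfies $c\ge\frac12|x|^2$, and satisfies $c=f_j(x)$ if $|x-a_j|\le5\rho_j$. Let $W$ be a set of vectors of norm at most $\rho_j$, any two of which differ by at least $\epsilon_j^{u_l}$ in some coordinate $l$. Suppose that for each $w\in W$, the class contains a point with $x=a_j+L_jw$. Then*
$$R_n^*(\Theta,\Phi)\ge\log|W|-C\qquad\text{for all }n\ge1/\epsilon_j.$$

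*Proof:* Drop the index $j$. Pair the hypothesis $(x,c)$, where $x=a+Lw$, with the source $\phi_v$, where $v=a+w=\nabla f(x)$. For any $(x',c')\in\Theta$, the quantity in Lemma 3 is
$$G_w=c'-c-\langle v,x'-x\rangle.$$

If $|x'-a|\le5\rho$, then
$$G_w=\tfrac12|L^{-1/2}(x'-x)|^2\ge\tfrac12|x'-x|^2.$$
The points $\sqrt n\,L^{-1/2}x$ are $1$-separated as $w$ varies, so $\sum_we^{-nG_w/2}\le C$.

Otherwise $|x'-v|\ge4\rho$, while $|x-v|\le\rho$. Since $c'\ge\frac12|x'|^2$,
$$G_w\ge\tfrac12|x'-v|^2-\tfrac12w^\top(I-L)w\ge\max\big\{7\rho^2,\tfrac14|x'-x|^2\big\}.$$
Here $|W|\le C\epsilon_j^{-m/2}$ and $n\rho^2\ge2^{j^2-2j}/400$, so the sum is again bounded.

In both cases $|c'-c|\le G_w+C|x'-x|$, and $G_w$ is bounded above. Hence $|x'-x|^2+|c'-c|^2\le CG_w$. Lemma 3 therefore applies with a constant $\kappa$ independent of $j$. ∎

Suppose that for every large $j$ the lemma applies with $|W|\ge2^{-Cj}\epsilon_j^{-\sum_lu_l}$. Choosing $j=\lfloor\sqrt{\log_2n}\rfloor$ then gives
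$$R_n^*(\Theta,\Phi)\ge\Big(\sum_lu_l\Big)\log n-O\big(\sqrt{\log n}\big).\tag{9}$$

**Proof of Theorem 1(b).** Let $u$ attain $\gamma=\gamma(d,m)$ in (1). Taking $t=1$ shows that $\sum_lu_l\ge\gamma$, and we may assume equality. To see this, replace each $u_l$ by $\min(u_l,\bar u)$, with $\bar u$ chosen so that the sum becomes $\gamma$. For $t\le2\bar u$ no term $\psi(t,u_l)$ decreases, and for $t\ge2\bar u$ these terms sum to $\gamma$.

Define
$$W_j=\{w:\ w_l\in\epsilon_j^{u_l}\mathbb Z,\ |w_l|\le\rho_j/\sqrt m\},\qquad\Theta_j=\{(x,f_j(x)):x\in a_j+L_jW_j\}.$$
Let $\Theta$ consist of all the $\Theta_j$, the origin, and a small compact set of Minkowski dimension $d$ in $\{x_1\le0,\ c=\frac12|x|^2\}$. For the last set, a product of Cantor sets or a cube will do. Lemma 4 applies for every $j$, and (9) gives the lower bound.

It remains to check the dimension. The $l$th coordinate of $a_j+L_jW_j$ takes $O(\epsilon_j^{-u_l})$ values in an interval of length $O(\epsilon_j^{1-2u_l})$. For $r=\epsilon_j^{1-t}$ with $t\in[0,1]$, these values are covered by $C\epsilon_j^{-u_l+\psi(t,u_l)}$ intervals of length $r$. The gradient of $f_j$ is uniformly bounded on the convex hull of the grid. So the number of balls of radius $r$ needed to cover $\Theta_j$ is at most
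$$C\epsilon_j^{-\gamma+\sum_l\psi(t,u_l)}\le C\epsilon_j^{-d(1-t)}=Cr^{-d}.$$
For $r<\epsilon_j$ the same bound holds, since $|\Theta_j|\le C\epsilon_j^{-\gamma}$ and $\gamma\le d$.

All $\Theta_j$ with $j>\log_2(1/r)$ lie within $O(r)$ of the origin. The union of the $\Theta_j$ is thus covered by $O(r^{-d}\log(1/r))$ balls, and $\Theta$ has Minkowski dimension $d$. Part (a) and Proposition 1 give the remaining assertions. ∎

**Proof of Theorem 2(b).** Take $u_l=1/4$ for all $l$, and define $\Theta_j$ as above. Let $\Theta$ consist of the origin and the sets $\Theta_{j_i}$, where $j_{i+1}=2^{j_i}$. At $n=2^{j_i^2}$, Lemma 4 gives $R_n^*\ge(m/4-o(1))\log n$.

The set $\Theta_{j_i}$ has diameter $O(n^{-1/2})$, and so does the union of all later sets. The earlier sets contain $2^{O(j_{i-1}^2)}$ points in total. By Proposition 1, $\Gamma_n(\Theta)=O(j_{i-1}^2)=o(\log n)$. ∎

**Proof of Theorem 3(a).** Write each $l\in\{1,\dots,m\}$ as $l=qd+p$ with $1\le p\le d$, and put $u_l=\beta^q/2$. Then $\sum_lu_l=\gamma_\alpha(d,m)$. For a given $j$, define
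$$\lambda_0=1,\qquad\lambda_{q+1}=\lambda_q\,\epsilon_j^{\beta^q/2}.$$
By induction, $\lambda_q^{1+\alpha}=\epsilon_j^{1-\beta^q}$, which is the $l$th entry of $L_j$.

*The family.* Let $z$ range over a small cube centered at the origin of $\mathbb R^d$, and regard $a_j$ also as a point of $\mathbb R^d$. Take $j_0$ so large that the cube contains all the balls $|z-a_j|\le5\rho_j$. Let $\chi$ be a smooth cutoff that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put $\bar\rho_j=\rho_j/\sqrt m$. For $|z-a_j|\le5\rho_j$, define
$$w_l(z)=\begin{cases}(z-a_j)_l,&l\le d,\\ \bar\rho_j\,\chi\big((z-a_j)/\rho_j\big)\sin(z_p/\lambda_q),&l>d,\end{cases}$$
$$x(z)=a_j+L_jw(z),\qquad c(z)=f_j(x(z))=\tfrac12|z|^2+\tfrac12\sum_{l>d}\lambda_q^{1+\alpha}w_l(z)^2.$$
Outside these balls, put $x(z)=(z,0)$ and $c(z)=\frac12|z|^2$. The conditions on $c$ in Lemma 4 hold for every $j$.

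*Regularity.* For $l>d$ we have $\lambda_q\le\sqrt{\epsilon_j}\le\rho_j$. Hence $\lambda_q^{1+\alpha}w_l$ and $\lambda_q^{1+\alpha}w_l^2$ have first derivatives $O(\rho_j\lambda_q^\alpha)$ and second derivatives $O(\rho_j\lambda_q^{\alpha-1})$. Their $C^{1,\alpha}$ norms are therefore $O(\rho_j)$, which is summable in $j$. So the map is $C^{1,\alpha}$. It is regular because its first $d$ coordinates equal $z$.

*The set $W$.* Fix a large $j$. Consider the targets $w^*$ with $w_l^*\in27\epsilon_j^{u_l}\mathbb Z$ and $|w_l^*|\le\bar\rho_j/2$. For each $p$, start from $z_p=(a_j)_p+w_p^*$. Then, for $q=1,2,\dots$ as long as $qd+p\le m$, move $z_p$ by at most $2\pi\lambda_q$ so that
$$\bar\rho_j\sin(z_p/\lambda_q)=w^*_{qd+p}.$$
The moves made after stage $q$ total at most $4\pi\lambda_{q+1}$. The final point $z$ thus lies where $\chi=1$, and it satisfies $|w(z)|\le\rho_j$ and
$$|w_l(z)-w_l^*|\le4\pi\lambda_{q+1}/\lambda_q=4\pi\epsilon_j^{u_l}\qquad\text{for all }l.$$
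Since $27-8\pi>1$, distinct targets give vectors $w(z)$ that are separated as Lemma 4 requires. There are at least $(\bar\rho_j/54)^m\epsilon_j^{-\sum_lu_l}$ targets, and (9) completes the proof. ∎

### D. Proof of Proposition 2

For $d\le m$, take all $u_l=d/(d+m)$. The minimum in (1) is attained at $t=u_l$ and at $t=1$, and it equals $dm/(d+m)$. This exceeds $d/2$ when $d<m$.

For an upper bound, put $\omega_0=1$ and $\omega_j=2^{j-1}$ for $j\ge1$. If $2^{-J-1}<u\le2^{-J}$ with $J\ge1$, then
$$\sum_{j\ge0}\omega_j\psi(2^{-j},u)=2^{J-1}u+2^{J-1}(2^{-J}-u)=\tfrac12.$$
For $u=0$ the sum is zero. Averaging the expression in (1) over $t=2^{-j}$, $0\le j\le q$, with weights $2^{-q}\omega_j$ gives
$$\gamma(d,m)\le d(1-2^{-q})+(m-qd)2^{-q-1}.$$
For large $q$, the right side is less than $d$.

If $d$ is an integer and $q=\lfloor m/d\rfloor$, the right side equals $\sum_l2^{-\lceil l/d\rceil}$. This value is attained by $u_l=2^{-\lceil l/d\rceil}$. Indeed, $\sum_l\psi(t,u_l)$ then has slope at most $d$, so the minimum in (1) is at $t=1$.

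Finally, let $d\le1$ and write $\gamma=d(1-t_*)$. Order a maximizer as $u_1\le\dots\le u_m$, and put $u_{m+1}=1$. Taking $t=u_j$ gives $d(u_j-t_*)\le\sum_{i<j}u_i$. By induction, $u_j\le t_*(1+1/d)^{j-1}$. The case $j=m+1$ gives $t_*\ge(d/(d+1))^m$.

Conversely, take $u_j=(d/(d+1))^{m+1-j}$. Then $u_{j+1}\ge2u_j$, and the expression in (1) equals $d(1-u_1)$ at each of $u_1,\dots,u_{m+1}$. It is concave between consecutive points and larger on $[0,u_1)$. Hence $t_*=(d/(d+1))^m$. ∎
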